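\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Fr}{\mathrm F}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The optimal Khintchine inequality for matrix chaos, and moment inequalities for matrix-valued U-statistics of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest possible moments of the spectral norm of a matrix-valued Gaussian or Rademacher chaos of order $m$, given bounds on its $2^m$ matrix variances and on its Frobenius norm. The answer is an explicit finite maximum, correct up to constants depending only on $m$. In order two, the direct matrix analogue of the Hanson--Wright inequality turns out to be false, and the optimal inequality contains the logarithmic mean of the two variance parameters. We deduce Rosenthal and Bernstein inequalities for degenerate matrix-valued U-statistics of every order.
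\end{abstract}

\section{Introduction.}

The moments and tails of real-valued degenerate U-statistics are well understood. For quadratic forms, the Hanson--Wright inequality \cite{HW} bounds the deviation at confidence level $e^{-t}$ by $\sqrt t$ times the Frobenius norm of the coefficients plus $t$ times their operator norm. Gin\'e, Lata\l a and Zinn \cite{GLZ} extended it to U-statistics of order two. Lata\l a \cite{Lat} treated Gaussian chaos of every order, and Adamczak \cite{Ada} treated U-statistics of every order. The strength of these results is that each power of $t$ is multiplied by its own norm of the kernel.

Minsker and Wei \cite{MW} sought inequalities with computable parameters for U-statistics of order two with values in the $d\times d$ Hermitian matrices. Their basic estimate \cite[Lemma 3.3]{MW} places the expected norm of a Rademacher chaos with symmetric coefficients $A_{ij}$ between constant multiples of $s\vee\gamma$ and $(s\vee\gamma)\log(ed)$. Here $s^2=\|\sum A_{ij}^2\|$, and $\gamma$ is the norm of the block matrix $(A_{ij})$. A chaos of order $m$ has $2^m$ such parameters, the norms of its \emph{flattenings}. Iterating the non-commutative Khintchine inequality \cite{LP} bounds its norm by the largest of them times the power $m/2$ of a logarithm of the dimensions. This argument goes back to Haagerup and Pisier \cite{HP}; see \cite{DNY} and the systematic account of Bandeira, Lucca, Nizi\'c-Nikolac and van Handel \cite{BLNH}. Unlike the scalar inequalities, these bounds do not distinguish between the parameters. In particular, it is natural to ask whether $s\sqrt{\log d}+\gamma\log d$ is a valid bound in order two.

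In this paper we find the best inequality that can be stated in terms of the flattenings and the effective dimension $d$, for every order and every moment (Theorems \ref{thm:main} and \ref{thm:all}). In order two, the optimal bound for the expected norm is
\[
\gamma+s\sqrt{\log(ed)}+\frac{s\vee\gamma}{1+|\log(s/\gamma)|}\,\log(ed),
\]
and the question above has a negative answer. In general, the worst case is a tensor product of independent Gaussian series built from bosonic creation and annihilation operators. When some flattenings exceed the others by a power of $d$, the optimal exponent of $\log d$ is half the dimension of the largest Boolean cube formed by the dominant ones (Corollary \ref{cor:gap}). We then obtain inequalities with this leading term for degenerate U-statistics of arbitrary order (Theorem \ref{thm:U}), including a matrix version of the Gin\'e--Lata\l a--Zinn inequality (Corollary \ref{cor:GLZ}).

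Optimality here refers to the worst case among chaoses with the given parameters. A particular chaos can be smaller. The intrinsic freeness inequalities of \cite{BBH,BKNPW} and their iterates in \cite{BLNH} detect this through additional parameters that measure non-commutativity, and \cite{XFQT} studies sharp norms of graph matrices and other structured models. The Banach space inequalities of \cite{Ada,ALM,BMM,Zhao} reduce high moments to expected norms, which they leave unevaluated. We combine one of them with our bound in Section \ref{sec:ALM}.

The proof does not iterate a linear inequality, since iteration already loses in order two. We expand a trace moment into Wick diagrams and bound each diagram by a product of flattenings, as Buchholz \cite{Buc} and Haagerup and Thorbj\o rnsen \cite{HT} did for Gaussian series. There are two new steps. First, we cut the trace into arcs at every dyadic scale and reorder the arcs at random, which makes whole cubes of flattenings appear. Second, we count the diagrams with a given multiscale shape up to an exponential factor (Lemma \ref{lem:count}).

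\section{Notation and background material.}

We write $\|\cdot\|$, $\|\cdot\|_{S_p}$ and $\|\cdot\|_\Fr$ for the spectral, Schatten and Frobenius norms, and $\mathbb H^d$ for the Hermitian $d\times d$ matrices. The Hermitian dilation of $M$ is $\mathcal D(M)=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. We put $[n]=\{1,\dots,n\}$ and denote symmetric difference by $\sd$. The positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the order $m$.

Let $A=(A_\ii)_{\ii\in[n]^m}$ be an array of complex $d_1\times d_2$ matrices, and let $g^{(j)}_i$ be independent standard Gaussian variables. The associated decoupled chaos is
\[
Y_A=\sum_{\ii\in[n]^m}A_\ii\,g^{(1)}_{i_1}\cdots g^{(m)}_{i_m}.
\]
For $S\subseteq[m]$, the \emph{flattening} $A_{[S]}$ is the block matrix that has $A_\ii$ in block row $\ii_S=(i_j)_{j\in S}$ and block column $\ii_{[m]\setminus S}$. For $S=[m]$ and $S=\emptyset$, its squared norm is $\|\sum A_\ii^*A_\ii\|$ and $\|\sum A_\ii A_\ii^*\|$ respectively. Taking traces gives
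\begin{equation}\label{eq:trace}
\|A\|_\Fr^2:=\sum_\ii\|A_\ii\|_\Fr^2\le(d_1\wedge d_2)\max_S\|A_{[S]}\|^2 .
\end{equation}
This equality of traces is the observation that removes the dependence on $n$ in \cite{MW}.

A \emph{profile} on $[m]$ is a family $\sigma=(\sigma_S)_{S\subseteq[m]}$ of positive numbers, and $\bar\sigma=\max_S\sigma_S$. The quantity we wish to compute is
\[
\M_q(\sigma,h)=\sup\Big\{(\E\|Y_A\|^q)^{1/q}:\ \|A_{[S]}\|\le\sigma_S\text{ for all }S,\quad\|A\|_\Fr\le h\Big\},
\]
where $q\ge1$, $h\ge\bar\sigma$, and $n,d_1,d_2$ are unrestricted. The ratio $h^2/\bar\sigma^2$ is the effective dimension.

The main results are stated in Section \ref{sec:main} and refined for high moments in Section \ref{sec:ALM}. Section \ref{sec:proofs} collects the proofs.

\subsection{Background on U-statistics.}\label{sec:U}

Let $X_1,\dots,X_n$ be independent with common law $P$ on a measurable space $\mathcal X$. Let $I_n^m$ be the set of $\ii\in[n]^m$ with distinct coordinates. We consider
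\[
U_n=\sum_{\ii\in I_n^m}H_\ii(X_{i_1},\dots,X_{i_m}),
\]
where the kernels $H_\ii:\mathcal X^m\to\mathbb C^{d_1\times d_2}$ are square integrable and \emph{completely degenerate}: the $P$-integral of $H_\ii$ in any one argument vanishes. By Hoeffding's decomposition, every centered U-statistic with square integrable kernels is a sum of such statistics of orders $1,\dots,m$; see \cite{PG}.

Equip $\T=[n]\times\mathcal X$ with the product $\nu$ of the counting measure and $P$. Setting $H_\ii=0$ for $\ii\notin I_n^m$, we regard the kernels as a single function $H$ on $\T^m$. For $D\subseteq[m]$, $z\in\T^D$ and $S\subseteq[m]\setminus D$, let $\sigma^D_S(z)$ be the norm of the integral operator
\[
L_2\big(\T^{[m]\setminus(D\cup S)};\mathbb C^{d_2}\big)\longrightarrow L_2\big(\T^S;\mathbb C^{d_1}\big)
\]
whose kernel is $H$ with the coordinates in $D$ frozen at $z$. For almost every $z$, the family $\sigma^D(z)$ is either identically zero or a profile on $[m]\setminus D$.

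\section{Main results.}\label{sec:main}

\subsection{Matrix Gaussian and Rademacher chaos.}

\begin{definition}
A \emph{cube} of dimension $k\ge0$ is a list $(S;B_1,\dots,B_k)$ of subsets of $[m]$ in which the blocks $B_t$ are nonempty and pairwise disjoint, and each is either contained in $S$ or disjoint from $S$. Its \emph{corners} are the sets $S\sd B_T$, where $T\subseteq[k]$ and $B_T=\bigcup_{t\in T}B_t$. For a profile $\sigma$ and $L\ge1$, let
\begin{equation}\label{eq:Phi}
\Phi_L(\sigma)=\max_{(S;B_1,\dots,B_k)}\ \sigma_S\prod_{t=1}^k\sqrt{\frac L{\lambda_t}},
\qquad
\lambda_t=1+\max_{T\subseteq[t]}\log\frac{\sigma_S}{\sigma_{S\sd B_T}},
\end{equation}
where the maximum runs over the cubes of all dimensions. We set $\Phi_L(0)=0$.
\end{definition}

Since $\lambda_t\ge1$, we have $\bar\sigma\le\Phi_L(\sigma)\le L^{m/2}\bar\sigma$. These two extremes correspond to the known lower and upper bounds for $\E\|Y_A\|$; see \cite[Theorem 2.4]{BLNH}. Also, $\Phi_L\le\Phi_{KL}\le K^{m/2}\Phi_L$ for $K\ge1$. The following theorem is our main result.

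\begin{theorem}\label{thm:main}
Let $\sigma$ be a profile on $[m]$, let $d\ge1$ be a real number, and put $L=\log(ed)$. For every $q\ge1$,
\[
c\,\Phi_L(\sigma)\le\M_q\big(\sigma,\sqrt d\,\bar\sigma\big)\le C\,\Phi_{q\vee L}(\sigma).
\]
\end{theorem}
\begin{proof}
See Sections \ref{sec:count}--\ref{sec:lower}.
\end{proof}

The two sides match for $q\le L$, and in particular for the expected norm. Larger values of $q$ are settled by Theorem \ref{thm:all}.

\begin{remark}[Dimension]
By \eqref{eq:trace}, the upper bound applies with $d=d_1\wedge d_2$. The matrices used for the lower bound have at most $Cd\,(\bar\sigma/\min_S\sigma_S)^{2m}$ rows and columns. When the ratios of the $\sigma_S$ are bounded by a fixed power of $d$, the worst case is therefore realized in ambient dimension polynomial in $d$.
\end{remark}

\begin{remark}[Rademacher chaos]\label{rem:Rad}
Replacing the Gaussian variables by independent signs changes $\M_q$ by at most a constant factor. One inequality follows from $g=\eps|g|$ and Jensen's inequality. For the other, replace each Gaussian variable by a normalized sum of signs, which preserves all the norms of the array, and use the central limit theorem.
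\end{remark}

\begin{example}\label{ex:one}
Let $m=1$, and let $\alpha\ge\beta$ be the two numbers $\|\sum A_i^*A_i\|^{1/2}$ and $\|\sum A_iA_i^*\|^{1/2}$. The optimal form of the non-commutative Khintchine inequality is
\[
\E\Big\|\sum_ig_iA_i\Big\|\lesssim\alpha\left(1+\sqrt{\frac{\log(ed)}{\log(e\alpha/\beta)}}\right).
\]
\end{example}

\begin{example}\label{ex:two}
Let $m=2$ and $A_{ij}=A_{ji}\in\mathbb H^d$. The flattenings have the norms
\begin{equation}\label{eq:sg}
\sigma_\emptyset=\sigma_{\{1,2\}}=s:=\Big\|\sum_{i,j}A_{ij}^2\Big\|^{1/2},\qquad
\sigma_{\{1\}}=\sigma_{\{2\}}=\gamma:=\big\|(A_{ij})_{i,j}\big\|.
\end{equation}
For this profile,
\begin{equation}\label{eq:two}
\Phi_L(\sigma)=\max\big\{\gamma,\ s\sqrt L,\ \Lambda(s,\gamma)L\big\},\qquad
\Lambda(s,\gamma):=\frac{s\vee\gamma}{1+|\log(s/\gamma)|}.
\end{equation}
The quantity $\Lambda(s,\gamma)$ lies between $s\wedge\gamma$ and $s\vee\gamma$, and it is comparable to the logarithmic mean $(s-\gamma)/\log(s/\gamma)$. Thus the upper bound $(s\vee\gamma)L$ of \cite{MW} has the optimal order, as $d\to\infty$, precisely when $s\asymp\gamma$.
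\end{example}

The next example shows that no inequality of the form $\E\|Y_A\|\le K(sL^\theta+\gamma L^a)$ holds with constants $\theta<1$ and $a,K<\infty$.

\begin{example}\label{ex:counter}
For every integer $a\ge1$ there are arbitrarily large $d$ and arrays $A_{ij}=A_{ji}\in\mathbb H^d$ with $A_{ii}=0$, $s=\sqrt2$ and $\gamma\le(\log d)^{-a}$, such that
\[
\Big\|\sum_{i\ne j}\eps_i\eps_jA_{ij}\Big\|\ge c_a\frac{\log d}{\log\log d}
\]
for every choice of signs. By decoupling and Jensen's inequality, $\E\|Y_A\|$ has a lower bound of the same order.
\end{example}

In many applications, different flattenings have different polynomial orders of magnitude. The theorem then takes a combinatorial form. For a nonempty family $\mathcal Z$ of subsets of $[m]$, let $k(\mathcal Z)$ be the largest dimension of a cube with all its corners in $\mathcal Z$.

\begin{corollary}\label{cor:gap}
Let $d\ge1$ and $0<\delta\le1$. Suppose that $\|A\|_\Fr^2\le d$, that $\|A_{[S]}\|\le1$ for $S\in\mathcal Z$, and that $\|A_{[S]}\|\le d^{-\delta}$ for $S\notin\mathcal Z$. Then
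\[
\E\|Y_A\|\le C\delta^{-m/2}\big(\log(ed)\big)^{k(\mathcal Z)/2}.
\]
For all $\mathcal Z$, $\delta$ and $d$, some array satisfying these assumptions has $\E\|Y_A\|\ge c(\log(ed))^{k(\mathcal Z)/2}$.
\end{corollary}

If the usual row and column variances dominate, then $\mathcal Z=\{\emptyset,[m]\}$, and a single factor $\sqrt{\log(ed)}$ suffices in every order. If no member of $\mathcal Z$ contains another, there is no logarithm at all. The calculations behind the examples and the corollary are in Section \ref{sec:calc}.

\subsection{Moment inequalities for degenerate U-statistics of arbitrary order.}

\begin{theorem}\label{thm:U}
In the setting of Section \ref{sec:U}, let $d=d_1\wedge d_2$. For $q\ge1$ and $r=q\vee\log(ed)$,
\begin{equation}\label{eq:Ros}
\big(\E\|U_n\|^q\big)^{1/q}\le C\sum_{D\subseteq[m]}r^{|D|}\left(\int_{\T^D}\Phi_r\big(\sigma^D(z)\big)^q\,d\nu^{D}(z)\right)^{1/q},
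\end{equation}
where the term $D=\emptyset$ is $\Phi_r(\sigma^\emptyset)$. Moreover, for $t\ge1$ and $r=t+\log(ed)$,
\begin{equation}\label{eq:Bern}
\Pr\Big(\|U_n\|>C\sum_{D\subseteq[m]}r^{|D|}\operatorname*{ess\,sup}_{z\in\T^D}\Phi_r\big(\sigma^D(z)\big)\Big)\le e^{-t}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofU}.
\end{proof}

As in the scalar inequality of \cite{Ada}, each frozen variable costs a factor $r$, and the remaining variables contribute the moment of a Gaussian chaos. For $m=2$, the term $D=\emptyset$ sharpens the terms of order $r$ in \cite[Theorem 3.1]{MW}. The remainder in that theorem involves a maximum over the frozen index instead of a sum, which can be preferable for small $q$.

\begin{remark}[The leading term]
Given an array $A$, let $X_1=(X_1(j,a))_{j,a}$ be a standard Gaussian array, and take $H_\ii(x_1,\dots,x_m)=n^{-m/2}\sum_{\mathbf a}A_{\mathbf a}\prod_jx_j(j,a_j)$. As $n\to\infty$, the statistic $U_n$ converges in law to $Y_A$, and $\sigma^\emptyset_S\to\|A_{[S]}\|$. For $q>2$, the terms of \eqref{eq:Ros} with $D\ne\emptyset$ are $O(n^{1/q-1/2})$. Hence the leading term of \eqref{eq:Ros} is optimal to the same extent as the corresponding bound for Gaussian chaos.
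\end{remark}

\section{The Adamczak--Lata\l a--Meller inequality and high moments.}\label{sec:ALM}

Theorem 2.1 of \cite{ALM}, applied to the spectral norm, states that for $q\ge1$,
\begin{equation}\label{eq:ALM}
\big(\E\|Y_A\|^q\big)^{1/q}\le C\sum q^{k/2}\sup_{x^{(1)},\dots,x^{(k)}}\E\Big\|\sum_\ii A_\ii\prod_{t=1}^kx^{(t)}_{\ii_{B_t}}\prod_{u=1}^lg^{(u)}_{\ii_{J_u}}\Big\|.
\end{equation}
The outer sum runs over the partitions of $[m]$ into nonempty blocks $B_1,\dots,B_k,J_1,\dots,J_l$ with $k,l\ge0$. The $x^{(t)}$ are real arrays of Euclidean norm at most one, and the $g^{(u)}$ are independent standard Gaussian arrays. Theorem \ref{thm:main} controls the expectations on the right, and the resulting bound is again optimal.

For pairwise disjoint nonempty sets $B_1,\dots,B_k\subseteq[m]$, define a profile $\tau=\tau(B_1,\dots,B_k)$ on the complement of their union by
\[
\tau_S=\min_{T\subseteq[k]}\sigma_{S\cup B_T}.
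\]
If the complement is empty, then $\Phi_L(\tau)=\M_q(\tau,h)=\tau_\emptyset$.

\begin{theorem}\label{thm:all}
For every profile $\sigma$, every $h\ge\bar\sigma$ and every $q\ge1$,
\[
\M_q(\sigma,h)\asymp\max_{k\ge0}\ \max_{B_1,\dots,B_k}\ q^{k/2}\,\Phi_{\log(eh^2/\bar\tau^2)}(\tau).
\]
\end{theorem}

For the profile \eqref{eq:sg} and $L=\log(ed)$, this reads
\begin{equation}\label{eq:twoall}
\M_q\big(\sigma,\sqrt d\,\bar\sigma\big)\asymp\gamma+s\sqrt{q+L}+\Lambda(s,\gamma)L+(s\wedge\gamma)q .
\end{equation}
The following two consequences reduce to the classical scalar inequalities when $d=1$.

\begin{corollary}[Matrix Hanson--Wright inequality]\label{cor:HW}
Let $A_{ij}=A_{ji}\in\mathbb H^d$ be a nonzero array with $A_{ii}=0$, let $s,\gamma$ be as in \eqref{eq:sg}, and let $L=\log(ed)$. If $\xi_i$ are independent Rademacher or standard Gaussian variables, then for $t\ge1$,
\[
\Pr\bigg(\Big\|\sum_{i\ne j}\xi_i\xi_jA_{ij}\Big\|>C\Big[\gamma+s\sqrt{t+L}+\Lambda(s,\gamma)L+(s\wedge\gamma)t\Big]\bigg)\le e^{-t}.
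\]
\end{corollary}

\begin{corollary}[Matrix Gin\'e--Lata\l a--Zinn inequality]\label{cor:GLZ}
Let $m=2$, and let $H_{ij}(x,y)=H_{ji}(y,x)\in\mathbb H^d$ be completely degenerate kernels, not all null. Let $\gamma$ be the norm of the integral operator with kernel $H$ on $L_2(\T;\mathbb C^d)$, and put
\[
s^2=\Big\|\sum_{i\ne j}\E H_{ij}^2(X_i,X_j)\Big\|,\quad
b^2=\sup_{i,x}\Big\|\sum_{j:j\ne i}\E H_{ij}^2(x,X_j)\Big\|,\quad
M=\sup_{i,j,x,y}\|H_{ij}(x,y)\|.
\]
Then for $t\ge1$, $L=\log(ed)$ and $r=t+L$,
\[
\Pr\Big(\|U_n\|>C\big[\gamma+s\sqrt r+\Lambda(s,\gamma)L+(s\wedge\gamma)t+b\,r^{3/2}+Mr^2\big]\Big)\le e^{-t}.
\]
\end{corollary}

These statements are proved in Section \ref{sec:proofall}.

\section{Proofs.}\label{sec:proofs}

\subsection{Tools from linear algebra and probability.}

The first lemma is a standard bound for tensor networks; compare \cite{Buc,DNY}.

\begin{lemma}\label{lem:network}
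Let each edge of a finite loopless multigraph carry a finite index set, and let each vertex $v$ carry a tensor indexed by its edges. Let $w$ be the sum, over all values of all indices, of the product of the tensors. Given a linear order of the vertices, arrange the tensor at $v$ as a matrix $M_v$ whose rows are indexed by the edges to earlier vertices and whose columns are indexed by the edges to later vertices. Then $|w|\le\prod_v\|M_v\|$.
\end{lemma}
\begin{proof}
The number $w$ is the ordered product of the matrices $M_v\otimes I$, where the identity acts on the edges joining a vertex before $v$ to a vertex after $v$.
\end{proof}

The next lemma records the properties of the classical bosonic creation operators that we need.

\begin{lemma}\label{lem:boson}
For $1\le k\le n$ there are matrices $F_1,\dots,F_n$ of size $\binom{n+k-1}{k}\times\binom{n+k-2}{k-1}$ such that, for all $x\in\mathbb R^n$,
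\[
\sum_iF_i^*F_i=I,\qquad\sum_iF_iF_i^*=\frac k{n+k-1}\,I,\qquad
\Big\|\sum_ix_iF_i\Big\|\ge\sqrt{\frac k{2n}}\,\|x\|_2 .
\]
In particular, $\E\|\sum g_iF_i\|\ge c\sqrt k$.
\end{lemma}
\begin{proof}
Take orthonormal vectors $e_\alpha$ indexed by $\alpha\in\mathbb Z_{\ge0}^n$, and let $1_i$ be the $i$-th unit multi-index. For $|\alpha|=k-1$, set $a_ie_\alpha=\sqrt{\alpha_i+1}\,e_{\alpha+1_i}$. Then $\sum a_i^*a_i=(n+k-1)I$ in degree $k-1$, and $\sum a_ia_i^*=kI$ in degree $k$. The vectors $u_l=\sum_{|\alpha|=l}x^\alpha e_\alpha/\sqrt{\alpha!}$ satisfy $\|u_l\|_2^2=\|x\|_2^{2l}/l!$ and $\sum x_ia_iu_{k-1}=ku_k$. Hence $\|\sum x_ia_i\|\ge\sqrt k\|x\|_2$. Take $F_i=a_i/\sqrt{n+k-1}$.
\end{proof}

Chaoses of lower order are limits of chaoses of order $m$.

\begin{lemma}\label{lem:merge}
Let $B_1,\dots,B_l$ be a partition of $[m]$ into nonempty sets. Let $A$ be an array of order $l$ with $\|A\|_\Fr\le h$ and $\|A_{[T]}\|\le\sigma_{B_T}$ for all $T\subseteq[l]$. Then $(\E\|Y_A\|^q)^{1/q}\le\M_q(\sigma,h)$.
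\end{lemma}
\begin{proof}
In $Y_A$, replace each $g^{(t)}_i$ by $K^{-1/2}\sum_{u=1}^K\prod_{j\in B_t}g^{(j)}_{(i,u)}$. This gives a decoupled chaos of order $m$. The maps $e_i\mapsto K^{-1/2}\sum_ue_{(i,u)}^{\otimes|B_t|}$ are isometries, so the Frobenius norm and the norms of the flattenings at the sets $B_T$ are unchanged. If $S$ splits a block, the index $u$ of that block appears in both the row and the column. The flattening at $S$ is then a direct sum of $K$ matrices of equal Frobenius norm, so its norm is at most $hK^{-1/2}\le\sigma_S$ for large $K$. As $K\to\infty$, the new chaos converges in law to $Y_A$, and Fatou's lemma applies.
\end{proof}

Finally, we need a comparison of independent sums with Gaussian sums. Tropp \cite{Tro} proved comparison theorems of this kind for extreme eigenvalues, using a positivity theorem for the trace exponential. We use the same idea with the following theorem of Hein\"avaara \cite[Corollary 1.5]{Hei}: for any two matrices $Y,Z$ and $p>0$, there are a positive measure $\mu$ and real functions $a,b\in L_p(\mu)$ with
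\begin{equation}\label{eq:Hei}
\|Y+tZ\|_{S_p}^p=\int|a+tb|^p\,d\mu\qquad\text{for all }t\in\mathbb R.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $p\ge4$ be an even integer and $1\le q\le p$. Let $(\mathbb B,|\cdot|)$ be a separable closed subspace of a space $L_p(\Omega;S_p)$ of random matrices. Suppose that $|\cdot|_0\le|\cdot|\le\kappa|\cdot|_0$ for some Hilbert norm $|\cdot|_0$ on $\mathbb B$. Let $Z_1,\dots,Z_n$ be independent, symmetric, square integrable $\mathbb B$-valued variables, and let $G_i$ be independent centered Gaussian variables with the same real covariances. Then
\[
\Big(\E\Big|\sum_iZ_i\Big|^q\Big)^{1/q}\le C\kappa^{2/p}\bigg[\Big(\E\Big|\sum_iG_i\Big|^p\Big)^{1/p}+p\Big(\sum_i\E|Z_i|^q\Big)^{1/q}\bigg].
\]
\end{lemma}
\begin{proof}
For real $a,b$,
\[
a^p+\tbinom p2a^{p-2}b^2\le\tfrac12\big[(a+b)^p+(a-b)^p\big]\le a^p+2\tbinom p2a^{p-2}b^2+(p+1)^pb^p.
\]
Indeed, the middle expression is the sum of the even terms of the binomial expansion. If $|b|\le|a|/p$, each term after the quadratic one is at most $1/12$ of the preceding term. Otherwise $|a|+|b|\le(p+1)|b|$. Let $Q_Y(Z)$ be the coefficient of $t^2$ in the polynomial $|Y+tZ|^p$. It is a continuous quadratic form in $Z$. Applying \eqref{eq:Hei} at each point of $\Omega$ and integrating shows that $Q_Y\ge0$ and
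\begin{equation}\label{eq:twopoint}
|Y|^p+Q_Y(Z)\le\tfrac12\big(|Y+Z|^p+|Y-Z|^p\big)\le|Y|^p+2Q_Y(Z)+(p+1)^p|Z|^p .
\end{equation}

Put $u=(\E|\sum G_i|^p)^{1/p}$, $M=(\sum\E|Z_i|^q)^{1/q}$ and $Z_i'=Z_i1_{\{|Z_i|\le M\}}$. We may assume $0<M<\infty$. Since $\E Q_Y(Z_i')\le\E Q_Y(Z_i)=\E Q_Y(G_i)$, the two sides of \eqref{eq:twopoint} give
\[
\E|Y+Z_i'|^p\le\E|Y+\sqrt2G_i|^p+(p+1)^pM^{p-2}\E|Z_i|^2
\]
for every fixed $Y\in\mathbb B$. Moreover, $\sum\E|Z_i|^2\le\kappa^2\E|\sum G_i|_0^2\le\kappa^2u^2$. Replacing the summands one at a time yields
\[
\Big(\E\Big|\sum Z_i'\Big|^p\Big)^{1/p}\le\sqrt2u+(p+1)M^{1-2/p}(\kappa u)^{2/p}\le C\kappa^{2/p}(u+pM).
\]
For the remainder, let $\zeta_i$ be the number of $l\ne i$ with $|Z_l|>M$. It is independent of $Z_i$, and $\E e^{\zeta_i}\le e^{e-1}$ because $\sum_l\Pr(|Z_l|>M)\le1$. By H\"older's inequality, $|\sum(Z_i-Z_i')|^q\le\sum_i(1+\zeta_i)^{q-1}|Z_i|^q$. The expectation of the right side is at most $(CqM)^q$.
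\end{proof}

\subsection{Proofs of the theorems in Section \ref{sec:main}.}

\subsubsection{Counting diagrams.}\label{sec:count}

Let $N=2^J$ with $J\ge1$. For each \emph{level} $x\in\{0,\dots,J\}$, split $[N]$ into $N_x=N2^{-x}$ consecutive intervals of length $2^x$. Let $\rho(u,v)$ be the least level at which $u$ and $v$ lie in the same interval.

A \emph{diagram} $\Gamma$ is a list $(\pi_1,\dots,\pi_m)$ of perfect matchings of $[N]$, viewed as involutions without fixed points. We also put $\pi_0=\mathrm{id}$. The pairs $(v,j)\in[N]\times[m]$ are called \emph{half-edges}, and the \emph{edges} of $\Gamma$ join $(v,j)$ to $(\pi_jv,j)$.

A \emph{type} is a symmetric function $\theta:\{0,\dots,m\}^2\to\{0,\dots,J\}$ that vanishes on the diagonal and satisfies $\theta(i,l)\le\theta(i,j)\vee\theta(j,l)$. A diagram determines at each vertex $v$ the type
\[
\rho_v(j,l)=\rho(\pi_jv,\pi_lv).
\]
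For a type $\theta$, a set $R\subseteq[m]$ and $j\in R$, put
\[
\theta(j\mid R)=\min_{l\in(R\cup\{0\})\setminus\{j\}}\theta(j,l),\qquad
V(\theta)=\max_{R\subseteq[m]}\sum_{j\in R}\theta(j\mid R).
\]
Let $\operatorname{val}\theta$ be the set of nonzero values of $\theta$.

\begin{lemma}\label{lem:count}
Let $\theta_1,\dots,\theta_N$ be types, and let $\eta_1,\dots,\eta_J\in(0,1]$. The number of diagrams with $\rho_v\le\theta_v$ for every $v$ is at most
\[
(4m)^{mN}\exp\Big(mN\sum_{x=1}^J\eta_x\Big)\prod_{v=1}^N\Big(2^{V(\theta_v)/2}\prod_{x\in\operatorname{val}\theta_v}\eta_x^{-4m^2}\Big).
\]
\end{lemma}
\begin{proof}
Given a subset $E$ of the edges of a diagram and a level $x$, we form a multigraph $E_x$ with edge set $E$ by grouping the half-edges of $E$ into \emph{nodes}. All half-edges $(v,j)$ with $\theta_v(j,0)\le x$, for all $v$, go into one node, the \emph{root}. Two other half-edges share a node if they have the form $(v,j),(v,l)$ with $\theta_v(j,l)\le x$. Thus for $y>x$, the graph $E_y$ is obtained from $E_x$ by identifying nodes.

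Call a component \emph{free} if it does not contain the root. A free component has no loops and at least two nodes, and its degrees lie between $1$ and $m$. The graph $E_J$ has no free components. A \emph{leaf} is a node of degree one.

\emph{Step 1: pruning.} Start with $E$ equal to the set of all edges. For $x=J-1,\dots,0$ in turn, we delete edges so that every free component of $E_y$, for every $y\ge x$, has at least two leaves.

Suppose this holds for all $y>x$. Let $n_{x+1}$ be the number of vertices $v$ with $x+1\in\operatorname{val}\theta_v$. A free component of $E_x$ with no node at such a vertex is also a free component of $E_{x+1}$, with the same nodes. Hence at most $mn_{x+1}$ free components of $E_x$ have fewer than two leaves. In each of them, choose a spanning tree and two leaves of this tree, and delete the edges at these two nodes that are not in the tree. All choices follow a fixed rule. Fewer than $2m$ edges are deleted from each such component, and it then has at least two leaves.

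Every nonempty node of $E_x$ keeps a half-edge, and the ends of each deleted edge remain connected in $E_x$. The same is therefore true in $E_y$ for $y>x$. So the components of $E_y$ keep their nodes, and their leaves remain leaves. This completes the induction.

\emph{Step 2: undoing the pruning.} Let $D_x$ be the set of half-edges deleted at level $x$. Then $|D_x|\le4m^2n_{x+1}$. A set of size $mN$ has at most $\eta^{-u}(1+\eta)^{mN}$ subsets of size at most $u$, for any $\eta\in(0,1]$. The number of possible sequences $(D_x)$ is thus at most
\begin{equation}\label{eq:Dx}
\prod_{x=1}^J\eta_x^{-4m^2n_x}e^{mN\eta_x}.
\end{equation}
Suppose we know $D_x$ and the edge set after the deletion at level $x$. Each element of $D_x$ belonged to a node that kept a half-edge, so we know its component in $E_x$. Its partner is one of the fewer than $4m$ elements of $D_x$ in that component. Restoring the edges for $x=0,1,\dots,J-1$, we see that at most $(4m)^{mN}$ diagrams give the same sequence $(D_x)$ and the same final edge set.

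\emph{Step 3: counting the pruned edge sets.} Fix $(D_x)$. This determines the sets $R_v=\{j:(v,j)\text{ survives}\}$. Let $E$ be a possible final edge set, and let $c_x$ be the number of free components of $E_x$. A surviving half-edge $(v,j)$ forms by itself a node of $E_x$ other than the root exactly when $x<\theta_v(j\mid R_v)$. Each free component has at least two such nodes, so
\begin{equation}\label{eq:cx}
\sum_{x=0}^{J-1}c_x\le\frac12\sum_v\sum_{j\in R_v}\theta_v(j\mid R_v)\le\frac12\sum_vV(\theta_v).
\end{equation}

We encode $E$ by exposing its edges greedily, as in Prim's algorithm for spanning trees. The \emph{cost} of an unexposed surviving half-edge $(v,j)$ is the minimum of $\theta_v(j,l)$ over $l=0$ and those $l$ for which $(v,l)$ is already exposed. At each step, take a half-edge $(v,j)$ of least cost $b$, breaking ties lexicographically. The vertex $\pi_jv$ lies in the interval of level $b$ that contains an already known vertex $\pi_lv$. Record its position there with $b$ bits, and declare both halves of the edge exposed. A decoder can compute the next half-edge and its cost from the bits read so far. The resulting strings therefore determine $E$ and form a prefix code.

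When a step of cost greater than $x$ begins, no unexposed half-edge lies in the root of $E_x$ or shares a node of $E_x$ with an exposed half-edge. The exposed edges then make up whole components of $E_x$, including that of the root, and the step enters a new free component. So at most $c_x$ steps have cost greater than $x$, and the string has length at most $\sum_xc_x$. By \eqref{eq:cx}, there are at most $\prod_v2^{V(\theta_v)/2}$ possible sets $E$. Multiplying by the two bounds of Step 2 proves the lemma.
\end{proof}

\subsubsection{Proof of the upper bound in Theorem \ref{thm:main}.}

Let $N=2^J$ be the smallest power of two that is at least $2\vee q\vee L$. Since $\Phi_N\lesssim\Phi_{q\vee L}$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\tr(Y_A^*Y_A)^{N/2}\le\big(C\Phi_N(\sigma)\big)^N
\end{equation}
for every admissible array $A$. By homogeneity we assume $\bar\sigma=1$, so that $\|A\|_\Fr\le e^{N/2}$.

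We may also assume that $\sigma_S\ge e^{-N}$ for all $S$, because replacing $\sigma_S$ by $\sigma_S\vee e^{-N}$ increases $\Phi_N$ by at most a constant factor. To check this, consider a cube $(S;B_1,\dots,B_k)$ and its term in \eqref{eq:Phi} for the new profile. If $\sigma_S\le e^{-N/2}$, the term is at most $e^{-N/2}N^{m/2}\le C\le C\Phi_N(\sigma)$. Otherwise, the numbers $\lambda_t$ are unchanged until a modified corner first appears, and from then on they are at least $N/2$. Dropping these last blocks shows that the term is at most $2^{m/2}\Phi_N(\sigma)$.

Put $f(S)=-\log\sigma_S\in[0,N]$, and define
\[
\mathcal K=\big\{1+|f(S)-f(S')|:S,S'\subseteq[m]\big\},\qquad
\eta_x=\max_{\lambda\in\mathcal K}\Big(\frac{N_x}\lambda\wedge\frac\lambda{N_x}\Big)^{1/2}\quad(0\le x\le J).
\]
The set $\mathcal K$ contains $1$ and has at most $4^m$ elements, and the $N_x$ form a geometric progression. Therefore
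\begin{equation}\label{eq:eta}
0<\eta_x\le1,\qquad\eta_J=1,\qquad\sum_x\eta_x\le C.
\end{equation}

By Wick's formula, the left side of \eqref{eq:goal} equals $\sum_\Gamma w(\Gamma)$. The sum runs over all diagrams, and
\[
w(\Gamma)=\sum\tr\big(A_{\ii(1)}^*A_{\ii(2)}\cdots A_{\ii(N-1)}^*A_{\ii(N)}\big),
\]
summed over the multi-indices with $i_j(v)=i_j(\pi_jv)$ for all $j$ and $v$. This is the value of a tensor network on $[N]$ whose edges are those of $\Gamma$ together with the cycle formed by the matrix indices.

\emph{Step 1: reordering at one level.} Fix $\Gamma$. For a linear order $\prec$ on $[N]$, let
\[
S_v(\prec)=\begin{cases}\{j\in[m]:\pi_jv\prec v\},&v\text{ even},\\ \{j\in[m]:\pi_jv\succ v\},&v\text{ odd},\end{cases}
\]
and let $S_v$ be this set for the natural order. If $1<v<N$ and $v-1\prec v\prec v+1$, then the matrix $M_v$ of Lemma \ref{lem:network} is the flattening $A_{[S_v(\prec)]}$ or its adjoint. At any other vertex, $\|M_v\|\le\|A\|_\Fr\le e^{3N/2}\sigma_{S_v(\prec)}$.

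Fix a level $x$. Order the intervals of level $x$ uniformly at random, and keep the natural order within each interval. At most $2N_x$ vertices are endpoints of intervals, so Lemma \ref{lem:network} gives
\begin{equation}\label{eq:order}
\log|w(\Gamma)|\le3NN_x-\sum_vf\big(S_v(\prec)\big).
\end{equation}

The \emph{$x$-clusters} of $v$ are the classes into which the relation $\rho_v(j,l)\le x$ divides the set $\{j\in[m]:\rho_v(j,0)>x\}$. A cluster consists of all the edges leading from $v$ into one interval that does not contain $v$. It is therefore contained in $S_v$ or disjoint from $S_v$. If $x\le x'$, every $x'$-cluster is a union of $x$-clusters. Define
\[
\mathcal Q_x(v)=\{S_v\sd B:B\text{ is a union of $x$-clusters of }v\},\qquad
\varphi_x=\min_{\mathcal Q_x(v)}f,\qquad
o_x=\max_{\mathcal Q_x(v)}f-\varphi_x,
\]
where the empty union is allowed and the dependence of $\varphi_x,o_x$ on $v$ is suppressed. The random set $S_v(\prec)$ lies in $\mathcal Q_x(v)$, and it is determined by the relative order of at most $m+1$ intervals. Each element of $\mathcal Q_x(v)$ arises from at least one relative order, so it has probability at least $2c_0:=1/(m+1)!$. Hence
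\begin{equation}\label{eq:mean}
\E f\big(S_v(\prec)\big)\ge\varphi_x+2c_0o_x .
\end{equation}

\emph{Step 2: averaging over the levels.} For each $v$, choose a level $y=y(v)$ that minimizes $\varphi_y+c_0o_y$. Choose $S_v^*\in\mathcal Q_y(v)$ with $f(S_v^*)=\varphi_y$. At every level $x$, the right side of \eqref{eq:mean} is then at least $f(S_v^*)+c_0o_y+c_0o_x$.

Take expectations in \eqref{eq:order}, and average over $x$ with weights proportional to $\eta_x/N_x$. The sum of these numbers lies in $[1,2]$. Using \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:weight}
|w(\Gamma)|\le C^N\prod_v\sigma_{S_v^*}\,e^{-c_0P_v/2},\qquad
P_v:=o_y+\sum_{x=0}^J\frac{\eta_xo_x}{N_x}.
\end{equation}
The penalty $P_v$ controls all the oscillations at $v$:
\begin{equation}\label{eq:osc}
1+o_y\le1+P_v,\qquad1+o_x\le4N_x(1+P_v)^2\quad\text{for every }x.
\end{equation}
For the second inequality, note that $\lambda=1+o_x$ belongs to $\mathcal K$. If $\lambda>4N_x$, then $o_x\ge\lambda/2$ and $\eta_x\ge(N_x/\lambda)^{1/2}$, which gives $P_v\ge\frac12(\lambda/N_x)^{1/2}$.

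\emph{Step 3: rounding the types.} For an integer $K\ge8$ and $\lambda\in\mathcal K$, let $b(K,\lambda)$ be the largest level $b\in\{0,\dots,J\}$ with $2^b\le KN/\lambda$. It exists because $\lambda\le N+1$. Put
\[
\mathcal L(K)=\{0\}\cup\{b(K,\lambda):\lambda\in\mathcal K\}.
\]
This set contains $J=b(K,1)$ and has at most $4^m+1$ elements. If $x=b(K,\lambda)<J$, then $\lambda/K\le N_x<2\lambda/K$. Together with $\eta_J=1$, this shows that
\begin{equation}\label{eq:etaK}
\eta_x\ge K^{-1/2}\qquad\text{for }x\in\mathcal L(K)\setminus\{0\}.
\end{equation}

Let $K_v=\lceil8(1+P_v)^2\rceil$. Denote by $x^+$ the least element of $\mathcal L(K_v)$ that is at least $x$, and set $\theta_v(j,l)=\rho_v(j,l)^+$. Rounding is monotone and fixes $0$, so $\theta_v$ is a type and $\theta_v\ge\rho_v$.

For $x\ge1$, \eqref{eq:osc} gives $2^x=2N/N_{x-1}\le K_vN/(1+o_{x-1})$, and hence $x^+\le b(K_v,1+o_{x-1})$. It also gives $2^{x^+}\le N\le K_vN/(1+o_y)$. Thus
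\begin{equation}\label{eq:round}
2^{x^+}\le\frac{K_vN}{1+o_{(x-1)\wedge y}}\qquad(1\le x\le J).
\end{equation}

\emph{Step 4: finding a cube at each vertex.} We claim that
\begin{equation}\label{eq:vertex}
\sigma_{S_v^*}\,2^{V(\theta_v)/2}\le K_v^{m/2}\,\Phi_N(\sigma).
\end{equation}
Let $R$ attain the maximum in $V(\theta_v)$, and put $x_j=\rho_v(j\mid R)$ for $j\in R$. Then $V(\theta_v)=\sum_{j\in R}x_j^+$. For each $j\in R$ with $x_j\ge1$, let $z_j=(x_j-1)\wedge y$. List these indices as $j_1,\dots,j_k$ in order of nonincreasing $z_j$. Let $B_t$ be the $z_{j_t}$-cluster that contains $j_t$; it exists because $\rho_v(j_t,0)\ge x_{j_t}>z_{j_t}$.

The cluster $B_t$ contains no element of $R$ other than $j_t$. Any two clusters are nested or disjoint, so the $B_t$ are pairwise disjoint. Each $B_t$ is contained in or disjoint from $S_v$. Since $z_{j_t}\le y$, it is also contained in or disjoint from every $y$-cluster. It is therefore contained in or disjoint from $S_v^*$, and $(S_v^*;B_1,\dots,B_k)$ is a cube.

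The $y$-clusters and the blocks $B_1,\dots,B_t$ are unions of $z_{j_t}$-clusters. Hence $S_v^*\sd B_T\in\mathcal Q_{z_{j_t}}(v)$ for every $T\subseteq[t]$, and the parameters of this cube satisfy $\lambda_t\le1+o_{z_{j_t}}$. By \eqref{eq:round}, $2^{x_{j_t}^+}\le K_vN/\lambda_t$. Multiplying over $t$ proves \eqref{eq:vertex}.

\emph{Step 5: summation.} Since $\sqrt{K_v}\le3(1+P_v)$, inequalities \eqref{eq:weight} and \eqref{eq:vertex} yield
\[
|w(\Gamma)|\le\big(C\Phi_N(\sigma)\big)^N\prod_v2^{-V(\theta_v)/2}K_v^{m/2}e^{-c\sqrt{K_v}}.
\]
Group the diagrams according to the data $(K_v,\theta_v)_{v\in[N]}$. By Lemma \ref{lem:count}, \eqref{eq:eta} and \eqref{eq:etaK}, a group contains at most $C^N\prod_v2^{V(\theta_v)/2}K_v^{C}$ diagrams. For each $K$, at most $C$ types take their values in $\mathcal L(K)$. Consequently,
\[
\sum_\Gamma|w(\Gamma)|\le\Big(C\Phi_N(\sigma)\sum_{K\ge8}K^Ce^{-c\sqrt K}\Big)^N .
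\]
The series converges, and \eqref{eq:goal} follows. \qed

\subsubsection{Proof of the lower bound in Theorem \ref{thm:main}.}\label{sec:lower}

It suffices to treat $q=1$. Let $(S;B_1,\dots,B_k)$ be a cube attaining $\Phi_L(\sigma)$. To the block $B_t$ we attach the matrices of Lemma \ref{lem:boson} with the parameters
\[
k_t=1+\Big\lfloor\frac{\log d}{4m\lambda_t}\Big\rfloor\ge\frac L{8m\lambda_t},\qquad n_t=\big\lceil k_te^{2\lambda_t}\big\rceil .
\]
Their two flattenings have norms $1$ and at most $e^{-\lambda_t}$. Their squared Frobenius norm is $1$ if $k_t=1$, and otherwise it is
\[
\binom{n_t+k_t-2}{k_t-1}\le\big(e(2e^{2\lambda_t}+1)\big)^{k_t-1}\le e^{4\lambda_t(k_t-1)}\le d^{1/m}.
\]
Complete $B_1,\dots,B_k$ to a partition of $[m]$ by adding singletons. To each added singleton attach the column vectors $e_i/\sqrt{n_0}$, $i\le n_0$, where $n_0=\lceil(\bar\sigma/\min_{S'}\sigma_{S'})^2\rceil$.

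For every block of the partition that is disjoint from $S$, replace the attached matrices by their adjoints. Form independent Gaussian series with these coefficients, one for each block, and let $Y$ be $\sigma_S$ times their tensor product. This is a decoupled chaos with one index for each block, and its squared Frobenius norm is at most $d\bar\sigma^2$.

The flattenings of $Y$ are tensor products of those of its factors. At a union of blocks $S'$, a factor contributes $1$ if $S'$ agrees with $S$ on its block, and its smaller norm otherwise. If $S'$ and $S$ differ on an added singleton, the norm is at most $\sigma_Sn_0^{-1/2}\le\sigma_{S'}$. If $S'=S\sd B_T$ with $T\ne\emptyset$, the norm is at most $\sigma_Se^{-\lambda_{\max T}}\le\sigma_{S'}$, by the definition of $\lambda_t$. If $S'=S$, the norm is $\sigma_S$. Lemmas \ref{lem:merge} and \ref{lem:boson} now give
\[
\M_1\big(\sigma,\sqrt d\,\bar\sigma\big)\ge\E\|Y\|\ge c\,\sigma_S\prod_{t=1}^k\sqrt{k_t}\ge c\,\Phi_L(\sigma).
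\]
Finally, each factor has at most $Cd^{1/m}n_0$ rows and columns, and Lemma \ref{lem:merge} does not change the size of the matrices. This gives the size bound stated after the theorem. \qed

\subsubsection{Proof of Theorem \ref{thm:U}.}\label{sec:proofU}

Put $\Psi(\sigma)=\M_r(\sigma,\sqrt d\,\bar\sigma)$ and $\Psi(0)=0$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:Psi}
\bar\sigma\lesssim\Psi(\sigma)\lesssim\Phi_r(\sigma)\le r^{m/2}\bar\sigma .
\end{equation}
We prove the stronger statements in which $\Psi$ replaces $\Phi_r$ in \eqref{eq:Ros} and \eqref{eq:Bern}. Passing to a countably generated $\sigma$-field, we may assume that $L_2(\nu)$ is separable. Let $p$ be the smallest even integer that is at least $r\vee4$. Then $q\le p\le4r$.

For $j\in[m]$, consider two random linear functionals on $L_2(\nu)$. One is an isonormal Gaussian process $W_j$. The other is
\[
\xi_j(\phi)=\sum_{i=1}^n\eps_i^{(j)}\phi\big(i,X_i^{(j)}\big),
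\]
built from signs and a copy of the sample. All these objects are independent. For disjoint $D,D'\subseteq[m]$ and $z\in\T^D$, define $U_{D,D'}(z)$ by freezing the coordinates of $H$ in $D$ at $z$, applying $W_j$ to each coordinate $j\in D'$, and applying $\xi_j$ to each remaining coordinate $j$. Write $|Y|=(\E_W\|Y\|_{S_p}^p)^{1/p}$, where $\E_W$ integrates only the Gaussian processes, and set
\[
\Theta(D,D')=\Big(\int_{\T^D}\E\,|U_{D,D'}(z)|^q\,d\nu^D(z)\Big)^{1/q}.
\]
Decoupling \cite[Theorem 3.1.1]{PG}, followed by symmetrization in each of the $m$ samples, gives $(\E\|U_n\|^q)^{1/q}\lesssim\Theta(\emptyset,\emptyset)$. This is where complete degeneracy is used.

Let $j\notin D\cup D'$. Let $\mathbb B$ be the space of $d_1\times d_2$ matrices whose entries lie in the sum of the Wiener chaoses of degree at most $m$ generated by $(W_l)_{l\in D'}$. By hypercontractivity, every $Y\in\mathbb B$ satisfies
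\[
d^{-1/2}\big(\E_W\|Y\|_\Fr^2\big)^{1/2}\le|Y|\le p^{m/2}\big(\E_W\|Y\|_\Fr^2\big)^{1/2}.
\]
So Lemma \ref{lem:compare} applies with $\kappa^{2/p}=(dp^m)^{1/p}\le C$.

Fix $z$ and condition on the $\xi_l$ with $l\ne j$. For almost all values of these, the function $\phi(\zeta)=U_{D\cup\{j\},D'}(z,\zeta)$ belongs to $L_2(\nu;\mathbb B)$. The variables $Z_i=\eps_i^{(j)}\phi(i,X_i^{(j)})$ have sum $U_{D,D'}(z)$. The Gaussian variables $G_i=W_j(\phi1_{\{i\}\times\mathcal X})$ have the same covariances, and their sum is $U_{D,D'\cup\{j\}}(z)$. Apply the lemma and take $L_q$ norms in $z$ and in the conditioning variables. The result is
\[
\Theta(D,D')\lesssim\Theta(D,D'\cup\{j\})+r\,\Theta(D\cup\{j\},D').
\]
Using this for $j=1,\dots,m$ in turn gives $\Theta(\emptyset,\emptyset)\lesssim\sum_Dr^{|D|}\Theta(D,[m]\setminus D)$.

Expanding in an orthonormal basis of $L_2(\nu)$ shows that $U_{D,[m]\setminus D}(z)$ is an $L_2$ limit of finite decoupled Gaussian chaoses. Their flattenings are compressions of the operators that define $\sigma^D(z)$, and their Frobenius norms obey \eqref{eq:trace}. We have $\|\cdot\|_{S_p}\le d^{1/p}\|\cdot\|\le e\|\cdot\|$. Also, the moments of orders $p$ and $r$ of the norm of a Gaussian chaos are comparable, since $p\le4r$ \cite[Section 3.2]{PG}. By Fatou's lemma, $|U_{D,[m]\setminus D}(z)|\lesssim\Psi(\sigma^D(z))$. This proves \eqref{eq:Ros}.

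For \eqref{eq:Bern}, take $q=r=t+\log(ed)\ge2$, and let $\Psi_D=\operatorname{ess\,sup}_z\Psi(\sigma^D(z))$. The norm of an integral operator is at most the $L_2$ norm of its kernel. By \eqref{eq:Psi} and the trace bound as in \eqref{eq:trace},
\[
\int\Psi(\sigma^D)^2\,d\nu^D\lesssim r^m\int\|H\|_\Fr^2\,d\nu^m\lesssim r^md\,\Psi_\emptyset^2 .
\]
Since $(r^{3m}d)^{1/r}\le C$, it follows that
\[
r^{|D|}\Big(\int\Psi(\sigma^D)^r\,d\nu^D\Big)^{1/r}\lesssim\big(r^{|D|}\Psi_D\big)^{1-2/r}\Psi_\emptyset^{2/r}\le r^{|D|}\Psi_D+\Psi_\emptyset .
\]
Markov's inequality for the $r$-th moment completes the proof. \qed

\subsection{Proofs of the results in Section \ref{sec:ALM}.}\label{sec:proofall}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Theorem \ref{thm:main}, the assertion is equivalent to
\[
\M_q(\sigma,h)\asymp\max_{k,\,B_1,\dots,B_k}q^{k/2}\M_1(\tau,h).
\]
Consider a term of \eqref{eq:ALM}, and let $A'$ be the contraction of $A$ with $x^{(1)},\dots,x^{(k)}$. Then $\|A'\|_\Fr\le h$. For any $T\subseteq[k]$, the flattening $A'_{[S]}$ is obtained from $A_{[S\cup B_T]}$ by multiplying on both sides by matrices of norm at most one. Hence $\|A'_{[S]}\|\le\tau_S$. Lemma \ref{lem:merge}, applied to the partition $J_1,\dots,J_l$, bounds the expectation in this term by $\M_1(\tau,h)$. This proves the upper estimate.

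Conversely, let $A'$ be admissible for $\M_1(\tau,h)$, and multiply $Y_{A'}$ by $k$ independent standard Gaussian scalars. The product is a chaos indexed by the partition of $[m]$ into $B_1,\dots,B_k$ and singletons. Its flattening at $S\cup B_T$ has norm at most $\tau_S\le\sigma_{S\cup B_T}$. By Lemma \ref{lem:merge} and independence, $\M_q(\sigma,h)\ge cq^{k/2}\E\|Y_{A'}\|$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:twoall} and of Corollaries \ref{cor:HW} and \ref{cor:GLZ}]
Write $\mu=s\wedge\gamma$. In Theorem \ref{thm:all}, the choice $k=0$ contributes \eqref{eq:two}. The single block $\{1,2\}$ contributes $s\sqrt q$, and the pair of blocks $\{1\},\{2\}$ contributes $\mu q$. The single block $\{1\}$ or $\{2\}$ contributes
\[
\mu\sqrt{q\big(L+2\log(\bar\sigma/\mu)\big)}\le\mu q+\mu L+2\bar\sigma,
\]
which is dominated by the other contributions. This proves \eqref{eq:twoall}.

Corollary \ref{cor:HW} follows from decoupling, Remark \ref{rem:Rad}, \eqref{eq:trace} and Markov's inequality with $q=t$. For Corollary \ref{cor:GLZ}, use the version of \eqref{eq:Bern} with $\Psi$ established in Section \ref{sec:proofU}. The term $D=\emptyset$ is given by \eqref{eq:twoall} with $q=r$. By \eqref{eq:Psi}, the terms with $|D|=1$ and $|D|=2$ are at most $Cbr^{3/2}$ and $CMr^2$.
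\end{proof}

\subsection{Calculations for Examples \ref{ex:one}--\ref{ex:counter} and Corollary \ref{cor:gap}.}\label{sec:calc}

In Example \ref{ex:one}, the terms of \eqref{eq:Phi} are $\alpha$, $\beta$, $\alpha\sqrt{L/\log(e\alpha/\beta)}$ and $\beta\sqrt L$. The last of them does not exceed the third.

In Example \ref{ex:two}, put $\lambda=1+\log_+(s/\gamma)$ and $\lambda'=1+\log_+(\gamma/s)$. The cubes with $S=\emptyset$ or $S=\{1,2\}$ give $s$, $s\sqrt L$, $s\sqrt{L/\lambda}$ and $sL/\lambda$. If $|S|=1$, the block $\{1,2\}$ is not allowed, and the terms are $\gamma$, $\gamma\sqrt{L/\lambda'}$ and $\gamma L/\lambda'$. The terms $s\sqrt{L/\lambda}$ and $\gamma\sqrt{L/\lambda'}$ are geometric means of other terms. Since $\max\{s/\lambda,\gamma/\lambda'\}=\Lambda(s,\gamma)$, we obtain \eqref{eq:two}.

For Example \ref{ex:counter}, use Lemma \ref{lem:boson} with $k$ large and $n=k^{2a+3}$. Define an array on $[2n]^2$ by
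\[
A_{i,n+j}=A_{n+j,i}=\mathcal D(F_i\otimes F_j),\qquad i,j\le n,
\]
with all other entries zero. The size $d$ of these matrices satisfies $(n/k)^{2k}\le d\le2n^{2k}$, so $\log d$ is of order $k\log k$, with constants depending on $a$. The two identities in the lemma give $s^2=2$.

Up to permutations of rows and columns, the block matrix of this array is a direct sum of $(F_i\otimes F_j)_{i,j}$, $(F_i^*\otimes F_j^*)_{i,j}$ and their adjoints. Each of them has norm $\sqrt{k/(n+k-1)}$. Thus $\gamma\le k^{-a-1}\le(\log d)^{-a}$ for large $k$. For any signs,
\[
\Big\|\sum_{i\ne j}\eps_i\eps_jA_{ij}\Big\|=2\,\Big\|\sum_{i\le n}\eps_iF_i\Big\|\,\Big\|\sum_{j\le n}\eps_{n+j}F_j\Big\|\ge k\ge c_a\frac{\log d}{\log\log d}.
\]

For Corollary \ref{cor:gap}, apply Theorem \ref{thm:main} to the profile that equals $1$ on $\mathcal Z$ and $d^{-\delta}$ elsewhere. A cube with $S\notin\mathcal Z$ contributes at most $d^{-\delta}L^{m/2}\le C\delta^{-m/2}$. For a cube with $S\in\mathcal Z$ and any $t>k(\mathcal Z)$, some corner $S\sd B_T$ with $T\subseteq[t]$ lies outside $\mathcal Z$, so $\lambda_t=1+\delta\log d\ge\delta L$. Such a cube contributes at most $\delta^{-m/2}L^{k(\mathcal Z)/2}$. A cube of dimension $k(\mathcal Z)$ with all its corners in $\mathcal Z$ has every $\lambda_t=1$ and contributes exactly $L^{k(\mathcal Z)/2}$, which gives the lower bound.

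\begin{thebibliography}{99}
\small
\bibitem{Ada} R. Adamczak. Moment inequalities for U-statistics. \emph{Ann. Probab.} 34 (2006).
\bibitem{ALM} R. Adamczak, R. Lata\l a and R. Meller. Moments of Gaussian chaoses in Banach spaces. \emph{Electron. J. Probab.} 26 (2021). arXiv:2002.01790.
\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
\bibitem{BLNH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller. A Gaussian chain rule proof of the Banach space Hanson--Wright bound. arXiv:2609.23147.
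\bibitem{Buc} A. Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319 (2001).
\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence.} Springer, 1999.
\bibitem{DNY} Y. Deng, A. R. Nahmod and H. Yue. Random tensors, propagation of randomness, and nonlinear dispersive equations. \emph{Invent. Math.} 228 (2022).
\bibitem{GLZ} E. Gin\'e, R. Lata\l a and J. Zinn. Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000.
\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71 (1993).
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4 (1999).
\bibitem{HW} D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.} 42 (1971).
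\bibitem{Hei} O. Hein\"avaara. Tracial joint spectral measures. \emph{Invent. Math.} 239 (2025). Numbering as in arXiv:2310.03227.
\bibitem{Lat} R. Lata\l a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34 (2006).
\bibitem{LP} F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29 (1991).
\bibitem{MW} S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. arXiv:1801.05921.
\bibitem{Tro} J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
\bibitem{XFQT} H. Xu, S. Fu, Y. Qiao and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.
\bibitem{Zhao} G. Zhao. Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals. arXiv:2607.16724.
\end{thebibliography}

\end{document}
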